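# THE OPTIMAL RATE OF THE CONTINUOUS FLETCHER–REEVES MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast Hajba's continuous version of the Fletcher–Reeves method can converge when the step size $\alpha(t)>0$ is arbitrary and the momentum satisfies $\beta(t)\le B$. We consider strongly convex functions whose gradient grows at most linearly, and estimates $\|x(t)-x_*\|\le Ce^{-\rho t}$ with $C$ independent of the dimension. The supremum of the attainable exponents $\rho$ is exactly $1+\max\{B,0\}$. The same value is optimal for strongly convex functions with Lipschitz gradient, provided that either $B\le0$ or the gradient is subject to a relative error, however small.

## 1. Preliminaries

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable and strongly convex, with minimum point $x_*$. As a model of the Fletcher–Reeves method [4], Hajba [5] introduced the system

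$$\dot x=\alpha(t)p,\qquad \dot p=-f'(x+\alpha(t)p)+(\beta(t)-1)p,\qquad x(0)=x_0,\quad p(0)=-f'(x_0).\tag{1}$$

In terms of the shifted point $y=x+\alpha p=x+\dot x$ it reads

$$\dot x=y-x,\qquad \dot y=\Big(\frac{\dot\alpha}{\alpha}+\beta\Big)(y-x)-\alpha f'(y).\tag{2}$$

Proposition 3 of [5] gives sufficient conditions for $x(t)\to x_*$, which include $\beta\le0$ and Lipschitz continuity of $f'$. It states no rate. We ask for the best rate that any choice of the coefficients can guarantee.

Call $(\alpha,\beta)$ a *$B$-admissible pair* if, on $[0,\infty)$, $\alpha$ is positive and continuously differentiable, $\beta$ is continuous, and $\beta\le B$. No upper bound or monotonicity is required of $\alpha$. For $\mu,G>0$ let $\mathcal F(\mu,G)$ consist of the continuously differentiable functions, in any number of variables, such that

$$f-\tfrac\mu2\|\cdot\|^2\ \text{ is convex},\qquad \|f'(x)\|\le G(1+\|x-x_*\|).$$

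Every strongly convex function with Lipschitz gradient lies in such a class. The growth condition makes all trajectories exist on $[0,\infty)$.

A pair *has the exponent* $\rho$ if for all $\mu,G$ there is a constant $C$ such that

$$\|x(t)-x_*\|\le Ce^{-\rho t}\qquad\text{whenever } f\in\mathcal F(\mu,G),\ \ \|x_0-x_*\|\le1,\ \ t\ge0 .$$

**Theorem.** *For every real $B$, the supremum of the exponents of the $B$-admissible pairs is $1+\max\{B,0\}$.*

Section 2 constructs the coefficients. The matching lower bounds on the error are Proposition 2 for $B\le0$ and Proposition 4 for $B>0$. Following the treatment of the simplified model in [5], we also consider the *approximate system*, in which $f'(\cdot)$ is replaced by a function $\phi(\cdot,t)$ throughout (1). All our statements concern the differential equation rather than its discretizations.

The continuous Fletcher–Reeves models were extended to convex functions in [6]. Equations with a shifted gradient are now studied under the name of implicit Hessian damping (see [1], [3]). The work closest to our construction is that of Attouch, Boţ and Nguyen [2], who obtain such equations by rescaling and averaging the gradient flow. This corresponds to $\dot\alpha/\alpha+\beta=0$ in (2), and leads to the exponent $1$. We use their device as one of three phases, and thereby pass this exponent when $B>0$.

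Lower bounds in continuous time need some way of excluding a mere change of the clock. Muehlebach and Jordan [9] normalize the coefficient of the gradient in an autonomous system and then linearize. Ushiyama, Sato and Matsuo [11] normalize the spectrum of the Jacobian. We impose neither restriction, and our bounds cannot be obtained from quadratic functions (Remark 3). Passing the error from one coordinate to the next is a classical device of complexity theory [10]. Chains adapted to given coefficients are used for the discrete heavy ball method in [7].

The lower bounds for $B>0$ rest on a scalar lemma. Write $a_\pm=\max\{\pm a,0\}$, coordinatewise for vectors. Fix $b>B>0$ and put

$$\tau=\frac2{b-B},\qquad \Gamma=e^{1+(1+B)\tau},\qquad r_*=1+\frac1B,\qquad c_0=1+\log(1+r_*).$$

Suppose that a coordinate $x_k$ is positive and that the corresponding component of the gradient at $y$ is $y_k-Rx_k$, where $R\ge0$, and $R=0$ when $y_k\ge0$. Let $X$ be a positive constant multiple of $e^tx_k$, and let $s=-p_k/x_k$. Then (1) gives

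$$\dot X=-vX,\qquad \dot s=(s-1)v+\beta s-R,\qquad\text{where } v=\alpha s-1=-y_k/x_k.\tag{3}$$

Define

$$r=s_++r_*,\qquad E=c_0+bt-\log r,\qquad P=\log(r/X)-bt .$$

Since $r\ge1$, we have $E\le c_0+bt$ and $X\ge e^{-P-bt}$. Our task will be to keep $P$ small.

The *step* starting at $t_0$ is the interval $[t_0,t_1]$, where $t_1$ is the first time at which $t_1=t_0+\tau$ or $\int_{t_0}^{t_1}v_+\,dt=1$. Let

$$D=\{t\in[t_0,t_1]:R<4rv_+\}.$$

The step is *irregular* if $t_1<t_0+\tau$ and $\int_Dv_+\,dt>\frac12$. Otherwise it is *regular*.

**Lemma 1.** *Let the pair be $B$-admissible. Let $X$ be positive and continuous, and let (3) hold except at finitely many times, at which $s$ may jump downwards. Then*

$$\dot r\le(B+v_+)r-R\quad\text{almost everywhere},\tag{4}$$

$$X(t)\ge X(t')/e,\qquad r(t)\le\Gamma r(t')\qquad(t_0\le t'\le t\le t_1).\tag{5}$$

*If the step is regular, then $E(t_1)\ge E(t_0)+1$ and $P(t_1)\le P(t_0)$.*

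**Proof.** Where $s>0$ we have $v\ge-1$, so $\dot r\le 1+Bs+sv_+-R$, which implies (4). Where $s\le0$ we have $R=0$ and, almost everywhere, $\dot r=0$. Integration gives (5).

If $t_1=t_0+\tau$, then $\log r$ increases by at most $B\tau+1=b\tau-1$. In the other regular case $\int R/r\,dt\ge4\cdot\frac12$, so $\log r$ increases by at most $B(t_1-t_0)-1$. In both cases the increase is at most $b(t_1-t_0)-1$, while $\log X$ decreases by at most $1$. ◇

## 2. Attainable rates

**Proposition 1.** *For every real $B$ there is a $B$-admissible pair with the following property. Assume that $\phi$ is continuous, apart from a discrete set of switching times, and that for some positive $\mu,G,\Lambda$*

1. *$\|\phi(y,t)\|\le G(1+\|y-x_*\|)$;*
2. *the solutions of $\dot y=-\alpha(t)\phi(y,t)$ satisfy, for $t\ge t'$,*
$$\|y(t)-x_*\|\le\Lambda\|y(t')-x_*\|\exp\Big(-\mu\int_{t'}^t\alpha\Big).$$

*Let $\rho=1$ if $B\le0$, and let $0<\rho<1+B$ if $B>0$. Then all trajectories of the approximate system with $\|x_0-x_*\|\le1$ satisfy $\|x(t)-x_*\|\le Ce^{-\rho t}$, where $C$ depends only on $B,\rho,\mu,G,\Lambda$.*

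**Proof.** Take $x_*=0$. The letter $C$ denotes various constants with the stated dependence.

For $B\le0$ choose $\alpha=e^{(1-B)t}$ and $\beta=B-1$. By (2) and assumption 2, $\|y(t)\|\le C\exp(-\mu e^t)$. Since $\frac d{dt}(e^tx)=e^ty$, the function $e^tx$ is bounded.

Let $B>0$. We use consecutive cycles $m=1,2,\dots$. Put $a=m^2e^{-Bm}$ and $\varepsilon=e^{-m^3}$, so that $a\le C$ and $\varepsilon\le Ca$. The $m$-th cycle has three phases, with $t$ measured from the beginning of the phase:

| phase | length | $\alpha$ | $\beta$ |
|---|---|---|---|
| averaging | $m$ | $m^2e^{-Bt}$ | $B$ |
| jump | $\varepsilon$ | $a/\varepsilon$ | $0$ |
| restart | $\varepsilon$ | $1$ | $1-m^3/\varepsilon$ |

After each phase we insert a transition that joins the coefficients admissibly to those of the next phase. We make it so short that the integral of $2+\alpha+|\beta|$ over it is at most $\varepsilon$. By assumption 1 and Gronwall's lemma, a transition changes $(x,p)$ by at most $C\varepsilon(1+\|x\|+\|p\|)$.

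Let $z_m$ be the value of $\|x\|+m^2\|p\|$ at the beginning of the cycle, and put $\delta=\varepsilon e^{Bm}(1+z_m)$.

*Averaging.* Here $\dot y=-\alpha\phi(y,t)$. Hence $\|y\|\le\Lambda z_m$ throughout, and $\|y\|\le\Lambda z_m\exp(-\mu e^{-B}m^2)$ for $t\ge1$. From $\dot x=y-x$ we get $\|x\|\le Ce^{-t}z_m$. The phase ends with $\alpha=a$, so after the following transition

$$\|x\|+\|ap\|\le C(e^{-m}z_m+\delta),\qquad \|x+ap\|\le C(ae^{-m}z_m+\delta).\tag{6}$$

*Jump.* Put $w=ap$ and $\xi=t/\varepsilon\in[0,1]$. Then $dx/d\xi=w$ and

$$\Big\|\frac{dw}{d\xi}\Big\|=\|a\varepsilon\,\phi(x+w/\varepsilon,t)+\varepsilon w\|\le Ca(\varepsilon+\|x\|+\|w\|).$$

By Gronwall's lemma the first estimate in (6) persists, and $w$ changes by at most $Ca(e^{-m}z_m+\delta)$. The final value of $x$ differs from the initial value of $x+w$ by no more than this. So the phase ends with

$$\|x\|\le C(ae^{-m}z_m+\delta),\qquad \|p\|\le Ce^{Bm}(1+z_m).$$

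*Restart.* Now $\dot x=p$ and $\dot p=-\phi(x+p,t)-(m^3/\varepsilon)p$. The last term does not increase $\|p\|$, so $1+\|x\|+\|p\|$ stays below $Ce^{Bm}(1+z_m)$. Hence $x$ changes by at most $C\delta$, and variation of constants gives $\|p\|\le C\delta$ at the end. The two remaining transitions contribute at most $C\delta$.

Altogether $\|x\|\le C(z_m+e^{Bm-m^3})$ during the cycle, and

$$z_{m+1}\le Cm^2e^{-(1+B)m}z_m+Cm^2e^{Bm-m^3},\qquad z_1\le1+2G.$$

For $\rho<\rho'<1+B$ it follows that $e^{\rho'm(m-1)/2}z_m$ is bounded. The $m$-th cycle ends at time $m(m+1)/2+O(1)$, and the assertion follows. ◇

**Remark 1.** The assumptions hold with $\Lambda=1$ for $\phi=f'$ and $f\in\mathcal F(\mu,G)$. This proves the attainability part of the Theorem.

**Remark 2.** Suppose that $f$ is $\mu$-strongly convex, that $f'$ is $L$-Lipschitz, and that

$$\|\phi(y,t)-f'(y)\|\le\eta\|f'(y)\|,\qquad \eta<1.\tag{7}$$

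Along $\dot y=-\alpha\phi(y,t)$ we have $\frac d{dt}f(y)\le-2(1-\eta)\mu\alpha\,(f(y)-f(x_*))$. So the assumptions hold with $G=2L$, $\Lambda=\sqrt{L/\mu}$, and $(1-\eta)\mu$ in place of $\mu$.

## 3. Lower bounds from separable functions

By (2), a positive coordinate can decrease faster than $e^{-t}$ only while the shifted point lies beyond the minimum. We therefore make the function steep on that side.

**Proposition 2.** *Let $f(x)=\frac\mu2x_+^2+\frac L2x_-^2$ on $\mathbb R$, where $0<\mu<L$. Let $x_0>0$ and let the pair be $B$-admissible. Assume that one of the following holds:*

1. *$B\le0$ and $\rho=1$;*
2. *$B>0$, $\rho>1$, $\alpha(t)\ge\alpha_0>0$, and $L>s_*\big(1+\frac B{\rho-1}\big)$, where $s_*=\max\{\mu,\rho/\alpha_0\}$.*

*Then $x(t)\ge(1-\mu/L)\,x_0e^{-\rho t}$ for all $t\ge0$.*

**Proof.** We work on the maximal initial interval where $x>0$. There $q=-p$ is positive, since $q(0)>0$ and $\dot q=\mu x>0$ at any zero of $q$. The function $V=x-q/L$ satisfies

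$$\dot V=-V+\Big(y-\frac{f'(y)}L\Big)-\frac{\beta q}L\ge-V-\frac{\beta q}L .$$

In case 1 this gives $\dot V\ge-V$.

In case 2 let $s=q/x$, so that $s(0)=\mu\le s_*$. Whenever $s=s_*$, we have $\alpha s-1\ge\rho-1>0$ and

$$\dot s=(s_*-L)(\alpha s_*-1)+\beta s_*<0.$$

Thus $s\le s_*$. It follows that $Bq/L\le Bs_*V/(L-s_*)\le(\rho-1)V$, and so $\dot V\ge-\rho V$.

In both cases $x\ge V\ge V(0)e^{-\rho t}$, which also shows that $x$ never vanishes. ◇

**Remark 3.** Case 1 completes the proof of the Theorem for $B\le0$. It satisfies assumptions 1–4 of [5, Proposition 3], so no change in the remaining assumption there can give a rate better than $e^{-t}$.

Quadratic functions do not show this limit. For them, $\beta=0$ gives $\frac d{dt}(p+f'(x))=-(p+f'(x))$. Thus (1) reduces to $\dot x=-\alpha f'(x)$, which can be made arbitrarily fast.

**Remark 4.** By case 2, an admissible pair with an exponent greater than $1$ must have $\inf\alpha=0$. Constant or increasing step sizes therefore never pass the exponent $1$, however fast they grow.

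The jumps of Section 2 overcome any single steep side, but they leave a small error. The next proposition moves that error into a new coordinate, where the work has to start again.

**Proposition 3.** *Let $B>0$, $\rho>1+B$ and $0<\eta<1$. There is $K=K(B,\rho,\eta)$ with the following property. Assume that*

1. *$T>0$ and $n\ge(\rho-1)T+2+\log(2+1/B)$;*
2. *$f(x)=\frac12\|x\|^2+\frac K2\|x_-\|^2$ on $\mathbb R^n$, and $x_0$ is the first unit vector $e_1$.*

*Then for every $B$-admissible pair there is a function $\phi$ satisfying (7), Lipschitz in the space variable and piecewise constant in time, for which*

$$\|x(t)\|\ge\frac{B}{e(2B+1)}\,e^{-\rho t}\qquad(0\le t\le T).$$

**Proof.** Take $b=\rho-1$ and $K=16e\Gamma^2(\Gamma+r_*)/\eta$. We follow one coordinate $j$ at a time, starting with $j=1$, and keep all later coordinates of $x$ and $p$ equal to zero. Put $X=e^tx_j$ and $Q=-e^tp_j$. Then (3) holds with $R=Kv_+$. Initially $E=1$ and $P=c_0-1$.

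In a regular step we use $\phi=f'$.

Consider an irregular step, with initial values $X_0,r_0$. Choose $t'\in D$ with $\int_{t_0}^{t'}v_+\ge\frac12$. Since $r(t')>K/4$, (5) gives

$$K/(4\Gamma)\le r\le\Gamma r_0\quad\text{on }[t_0,t'].$$

In particular $s\ge1$ there. From $t_0$ on, use

$$\phi(y,t)=f'(y)-\eta K(y_j)_-e_{j+1}.$$

This satisfies (7) and does not affect coordinate $j$. Denote the quantities of coordinate $j+1$ by a tilde. With $\tilde Y=\tilde X-\alpha\tilde Q$ we have

$$\dot{\tilde X}=\tilde Y,\qquad \dot{\tilde Q}=\tilde Y-K\tilde Y_--\eta KXv_++\beta\tilde Q .$$

The functions $u=\tilde X/X$ and $z=u-\tilde Q/Q$ vanish at $t_0$, and differentiation gives

$$\dot u=\alpha sz,\qquad \dot z=\Big(\alpha s-\frac1s+\frac{Kv_+}s\Big)z+(\eta-u)\frac{Kv_+}{s}+\frac{K\tilde Y_-}{Q}.$$

Let $t_2$ be the first time at which $u=\eta/2$ or $t=t'$. The coefficient of $z$ in the second equation is at least $-1$. Hence on $[t_0,t_2]$

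$$z(t)\ge\frac{\eta K}{2\Gamma^2r_0}\int_{t_0}^tv_+,\qquad \dot u\ge v_+z\ge0 .$$

If $t_2=t'$, integration gives $u(t_2)\ge\eta K/(16\Gamma^2r_0)$. The same bound holds if $u(t_2)=\eta/2$, because $r_0\ge K/(4\Gamma)$. Therefore

$$\tilde X(t_2)\ge(\Gamma+r_*)X_0/r_0 .$$

Since $u$ is nondecreasing, (5) gives $0\le\tilde X\le e\tilde X(t_2)$ on $[t_0,t_2]$. Where $\tilde Q\ge0$ we have $\dot{\tilde Q}\le\tilde X+B\tilde Q$. Thus $\tilde Q(t_2)\le\tau e^{B\tau+1}\tilde X(t_2)$, and

$$\tilde r(t_2)\le\Gamma+r_*\le r_0/e.$$

We end the step at $t_2$, switch off the error, and continue with coordinate $j+1$. By the last two displays, $E$ has increased by at least $1$ and $P$ has not increased, just as in a regular step.

Since $E\le c_0+bt$, at most $c_0+bT$ steps begin in $[0,T]$, so $n$ coordinates suffice. Each step begins with $P\le c_0-1$. By (5), $X(t)\ge e^{-c_0-bt}$ throughout, which is the assertion. ◇

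## 4. The lower bound for the exact gradient

A gradient cannot be switched on at a chosen time. We therefore start with many coordinates of decreasing size. We couple them so that a coordinate which moves quickly towards zero brakes all the much smaller ones.

**Proposition 4.** *Let $B>0$ and $\rho>1+B$. There is $G=G(B,\rho)$ such that for every $C\ge1$ one can find*

1. *a time $T$ and a dimension $n$;*
2. *a function $f\in\mathcal F(1,G)$ on $\mathbb R^n$, with Lipschitz gradient and $x_*=0$;*
3. *a point $x_0$ with $\|x_0\|\le1$,*

*such that for every $B$-admissible pair the trajectory of (1) satisfies $\|x(t)\|>Ce^{-\rho t}$ at some $t\in[0,T]$.*

**Proof.** Choose $B<b<d<\rho-1$, and define $\varepsilon>0$ by $(1+\varepsilon)(1+d)=\rho$. Put

$$\theta=e^{-\varepsilon},\qquad C_1=8\Gamma^3+r_*,\qquad N=e^2C_1,\qquad K=2e\Gamma^2N,\qquad G=1+\frac{4K}{1-\theta}.$$

Define $\gamma\in(0,1)$ by $2^\gamma=1+\frac{1+b}{1+d}$. None of these numbers depends on $C$. Next put

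$$t_*=c_0+\log(CC_1),\qquad A=3(c_0+bt_*)+\log C,$$

and choose $T>\tau$ so large that

$$(d-b)t>A(c_0+bt)^\gamma\qquad\text{for all }t\ge T-\tau.\tag{8}$$

Finally take

$$M=\max\{2K,\ 4\Gamma^2e^{2(c_0+bT)}\},\qquad n\ge(1+b)T+A(c_0+bT)^\gamma.\tag{9}$$

*The function.* Let

$$g(u)=\sum_{k=1}^n\theta^ku_k+K\sum_{j,k=1}^n\theta^{|j-k|}u_ju_k,$$

$$f(y)=\frac12\|y\|^2+\min_z\Big\{g(z_-)+\frac M2\|y-z\|^2\Big\}.$$

The matrix $(\theta^{|j-k|})$ is positive semidefinite, being the Toeplitz matrix of the Poisson kernel. Its norm is at most $2/(1-\theta)$. Thus $g$ is convex, and it is increasing in each variable on $u\ge0$. Hence $g(z_-)$ is convex.

The minimum in the definition of $f$ is a Moreau envelope [8]. It is convex and has the $M$-Lipschitz gradient $M(y-z)$, where $z=z(y)$ is the unique minimizer. Put

$$\sigma_k(y)=\theta^k+2K\sum_j\theta^{|j-k|}(z_j)_- .$$

Optimality in $z_k$ says that $M(z_k-y_k)$ equals $0$ if $z_k>0$, lies in $[0,\sigma_k]$ if $z_k=0$, and equals $\sigma_k$ if $z_k<0$. In all three cases

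$$\partial_kf(y)=y_k-\min\{M(y_k)_-,\sigma_k\},\qquad (y_k)_--\frac{\sigma_k}M\le(z_k)_-\le(y_k)_- .$$

It follows that $f'(0)=0$ and $f\in\mathcal F(1,G)$. From $\sigma_k\ge2K(z_k)_-$ and $M\ge2K$ we also get $\sigma_k\ge K(y_k)_-$. Moreover, $\theta^{-k}\sigma_k$ is at least $1$ and is nondecreasing in $k$.

Let the $k$-th coordinate of $x_0$ be $\theta^ke^{-k}$. Fix a $B$-admissible pair, and put

$$X_k=\theta^{-k}e^tx_k,\qquad S_k=\theta^{-k}e^t\sigma_k(y(t)).$$

Until $X_k$ first vanishes, (3) holds for coordinate $k$ with $X_k(0)=e^{-k}$, $s_k(0)=1$, and

$$R_k=\min\Big\{M(v_k)_+,\frac{S_k}{X_k}\Big\},\qquad S_k\ge\max\{e^t,\,KX_k(v_k)_+\},\qquad S_1\le\dots\le S_n.\tag{10}$$

During this time $s_k>0$, since $\dot s_k=1$ at any zero of $s_k$. Therefore $\dot X_k\le X_k$ and $X_k\le e^{t-k}$.

*The order of the coordinates.* We work before the first zero of $X_n$. At first all indices are called *live*. Whenever several live indices have the same value $X_k$, we discard all but the largest of them. The index $n$ is never discarded.

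If $j<k$ are live at time $t$, then $X_j>X_k>0$ on $[0,t]$, and so $S_k/X_k\ge S_j/X_j$ there. The function $s_k$ solves

$$\dot s=(s-1)(\alpha s-1)+\beta s-\min\{M(\alpha s-1)_+,\,S_k(t)/X_k(t)\},$$

whose right-hand side is locally Lipschitz in $s$. The comparison theorem for scalar equations gives $s_k\le s_j$. Hence $X_k/X_j$ is nondecreasing. Discarding does not change the set of live values, so the values of two neighbouring live indices always differ by a factor of at most $e$.

A *marker* follows a live index. When that index is discarded, the marker passes to the live index with the same value. Along a marker $X$ is continuous and $s$ jumps only downwards, so Lemma 1 applies. In a step of a marker we have $v_n\le v$, so $X_n$ falls by a factor of at most $e$. The steps therefore never reach a zero of $X_n$.

Suppose now, contrary to the assertion, that $\|x(t)\|\le Ce^{-\rho t}$ on $[0,T]$. For a live index, $X_k\le e^{t-k}$ implies $x_k\ge(e^{-t}X_k)^{1+\varepsilon}$. Hence along any marker

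$$X\le Ce^{-dt},\qquad\text{that is,}\qquad P+\log C\ge\log r+(d-b)t\qquad(t\le T).\tag{11}$$

*An irregular step.* Consider an irregular step of a marker whose initial values $X_0,r_0$ satisfy

$$M\ge4\Gamma^2r_0^2,\qquad e^{t_0-n}\le X_0/r_0 .\tag{12}$$

Throughout the step $X_0/e\le X\le\Gamma X_0$ and $r\le\Gamma r_0$. On $D$ we have $R<4rv_+\le Mv_+$, and so $S<4rXv_+$. By (10) this has two consequences. First, $K<4\Gamma r_0$, so $r_0>N$. Second, $e^t<4\alpha r^2X$ on $D$, because $v_+\le\alpha r$. Thus

$$2/\alpha\le8\Gamma^3\lambda\ \text{ on }D,\qquad\text{where }\lambda=r_0^2X_0e^{-t_0}.\tag{13}$$

At time $t_0$ start a second marker at the first live index whose value is at most $NX_0/r_0$. Such an index exists by (12). It comes after the first marker, and its value exceeds $NX_0/(er_0)$. Denote the quantities of the second marker by a tilde. During the step $\tilde s\le s$ and $\tilde S\ge S$, and consequently

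$$\frac{C_1X_0}{r_0}\le\tilde X\le\frac{\Gamma NX_0}{r_0},\qquad \frac{\tilde S}{\tilde X}\ge\frac{KXv_+}{\tilde X}\ge2\Gamma r_0v_+ .\tag{14}$$

Since $\tilde r\le\Gamma r_0\le M$ and $\tilde v_+\le v_+$, we obtain $\tilde R\ge\tilde r\tilde v_+$. By (4), $e^{-Bt}\tilde r$ is nonincreasing.

We claim that $\tilde s\le\max\{1,2/\alpha\}$ at some $t_2\in D$. Otherwise, everywhere on $D$,

$$\tilde v\ge\frac{\alpha\tilde s}2\ge\frac\alpha2\ge\frac{v_+}{2\Gamma r_0}.$$

By (12) and (14) we would have $\tilde R\ge2\Gamma r_0v_+$, and so $\tilde R-\tilde r\tilde v_+\ge\Gamma r_0v_+$, on $D$. Integrating (4) would give

$$e^{-B(t_1-t_0)}\tilde r(t_1)\le r_0-\tfrac12e^{-B\tau}\Gamma r_0<0,$$

which is impossible.

We end the step at $t_2$ and continue with the second marker. By (13), (14) and the monotonicity of $e^{-Bt}\tilde r$,

$$\tilde X(t_2)\ge\frac{C_1X_0}{r_0},\qquad \tilde r(t_2)\le e^{B(t_2-t_0)}r_0,\qquad \tilde r(t_2)\le C_1\max\{1,\lambda\}.\tag{15}$$

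In particular $E$ does not decrease, and $P$ increases by at most $\log r_0$.

*The sequence of steps.* Start at $t=0$ with the index $1$, so that $E=1$ and $P=c_0$. Perform steps until a time $t\ge T-\tau$ is reached. We show by induction that at the end of each step

$$E\ge1,\qquad P+\log C\le AE^\gamma.\tag{16}$$

These inequalities hold at $t=0$. If they hold at the beginning of a step, then $\log r_0\le c_0+bt_0$, and (9) ensures (12). In every step $E$ is nondecreasing. If the step is regular, or irregular with $\lambda\le1$, then $P$ does not increase, by Lemma 1 or (15). It remains to treat an irregular step with $\lambda>1$.

If $t_0\le t_*$, then (15) gives $\tilde r/\tilde X\le r_0^3$ at $t_2$. So the new value of $P+\log C$ is at most $A$.

Let $t_0>t_*$. By (15) and (11), the new value of $E$ is at least

$$c_0+bt_0-\log(C_1\lambda)\ge2E(t_0)+t_0-t_*\ge2E(t_0).$$

Also $\log r_0\le(1+b)t_0$, so (11) gives

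$$P(t_0)+\log C\ge\frac{1+d}{1+b}\log r_0.$$

Since $P$ increases by at most $\log r_0$, the quantity $P+\log C$ is multiplied by at most $2^\gamma$. This proves (16).

Each regular step raises $E\le c_0+bT$ by at least $1$, and each irregular step raises the index. So after finitely many steps we arrive at some $t\in[T-\tau,T]$. There (11) and (16) give

$$(d-b)t\le A(c_0+bt)^\gamma,$$

which contradicts (8). ◇

This completes the proof of the Theorem.

**Remark 5.** The function and the initial point in Proposition 4 are chosen before the coefficients. The bound therefore also covers coefficients computed from $f$ and from the trajectory, as long as they form a $B$-admissible pair.

**Remark 6.** In Proposition 4 the modulus of convexity and the growth constant $G$ are fixed, but the dimension and the Lipschitz constant of $f'$ grow with $C$. If $C$ is allowed to depend on the Lipschitz constant, the supremum of the exponents is still $1+\max\{B,0\}$ in two cases: for $B\le0$, by Proposition 2, and under any positive relative error (7), by Proposition 3 and Remark 2. For $B>0$ and exact gradients, we have not determined whether a constant depending on the Lipschitz constant or on the dimension permits a larger exponent.
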